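# FINITE-ACTION KERNEL RL WITH REALIZABLE $Q^*$ AND $V^*$: POLYNOMIAL TIME UNDER BOUNDED TRANSITION DENSITIES, CRYPTOGRAPHIC HARDNESS UNDER COVERABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study episodic reinforcement learning with finitely many actions, i.i.d. initial states and no resets. Only the optimal value functions are modelled: $Q^*$ lies in a ball of a state-action RKHS, and $V^*$ lies in a ball of a state RKHS. We ask when this is enough for learning in polynomial time, and show that two standard notions of coverage give opposite answers.

Suppose the *transition laws* have density at most $C$ with respect to an unknown probability measure. Our algorithm **KOVI-Cap** then returns a policy that is $\epsilon$-optimal in expectation, for every pair of bounded kernels. Its episodes and arithmetic operations are polynomial in $C$, $1/\epsilon$, the horizon, the radius and the number of actions. It needs no closure or completeness assumption, and information gain does not enter.

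Suppose instead that only the *state distributions of policies* have bounded density, a condition known as coverability. Then no polynomial-time learner exists, assuming local pseudorandom generators of polynomial stretch. This holds for linear kernels of dimension $d$ with known rewards and bounded conditional mean embeddings, even when the coverability, horizon and number of actions are polylogarithmic in $d$.

## 1 INTRODUCTION

Efficient algorithms for kernel-based reinforcement learning (RL) typically rest on one of two closure properties:

- (i) the Bellman image of every bounded function lies in a state-action RKHS $\mathcal H_k$ (Yang et al., 2020; Vakili, 2024);
- (ii) every optimistic proxy lies in a fixed ball of a state RKHS $\mathcal H_\ell$ (Chowdhury & Oliveira, 2023).

The paper *On kernel RL without optimistic closure* (Anonymous, n.d.) proposes a third route. It assumes a bounded conditional mean embedding (CME) and that $V^*$ lies in the ball. It then projects each proxy onto the ball by a convex program over observed anchor states. Its regret proof has a gap. A projected proxy need not dominate $V^*$, and the proof absorbs the difference in a supremum over the ball where the theorem states an infimum. The authors' appended response acknowledges the mismatch. We use none of that paper's results, but we take up its question: *when can a polynomial-time learner rely on realizability in place of closure?*

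Some further assumption is needed. When $Q^*$ and $V^*$ are linear, polynomially many episodes suffice (Du et al., 2021), but polynomial time does not unless NP = RP (Kane et al., 2022). In those hard instances the learner can steer to any one of exponentially many states. Coverage conditions exclude this, so one may hope that they restore efficiency. We show that this depends on which condition is used.

Our algorithm replaces the projection by a one-sided constraint. In idealized form, its backup is

$$\widetilde Q_h(z)=r_h(z)+\max\big\{[P_hV](z):\ \|V\|_{\mathcal H_\ell}\le B,\ \ V\le \widetilde V_{h+1}\big\}.$$

The backup is optimistic because $V^*_{h+1}$ is feasible. The regret telescopes because the maximizer lies below the next proxy. Two obstacles remain: the constraint can be imposed only at sampled anchors, and $P_hV$ may be an arbitrary function when $V\ne V^*_{h+1}$. Bounded transition densities remove the first, and a calibrated forecaster removes the second.

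The contributions are as follows.

(1) **Calibration in place of embedding regularity.** We forecast the CME so that the two error sums needed by the backup are $O(\sqrt n)$ after $n$ rounds, on every data sequence (Lemma 3.1).

(2) **Polynomial time for all bounded kernels.** Assume $A$ actions, i.i.d. initial states, $Q^*$ and $V^*$ in balls of radius $B$, and transition densities at most $C$. KOVI-Cap is then $\epsilon$-optimal in expectation after $\mathrm{poly}(A,B,C,H,1/\epsilon)$ episodes and operations (Theorem 5.1).

(3) **Hardness under coverability.** Assume local pseudorandom generators of polynomial stretch. Without resets, no polynomial-time learner succeeds under coverability, even if the coefficient is polylogarithmic, the kernels are linear, and the CME and realizability assumptions of Anonymous (n.d.) hold (Theorem 6.2).

## 2 PROBLEM SETUP AND ASSUMPTIONS

The MDP has horizon $H$, an action set $\mathcal A$ of size $A$, and disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$. Initial states are drawn from an unknown law $P_0$. At $z=(s,a)\in\mathcal S_h\times\mathcal A$, the learner receives a reward in $[0,1]$ with mean $r_h(z)$ and moves to $s'\sim P_h(\cdot\mid z)$.

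We write $[P_hV](z)=\mathbb E[V(s')\mid z]$ and put $V^*_{H+1}=0$. A policy $\pi$ has expected return $J(\pi)$ and state law $d_h^\pi$ at step $h$. The optimal return is $J^*$. The regret $R(T)$ is the sum of $J^*-J(\pi)$ over the policies played in $T$ episodes.

**Kernels and access.** The kernels $k$ on state-action pairs and $\ell$ on states are measurable and at most $1$ on the diagonal. Their RKHSs are separable, with feature maps $\varphi$ and $\psi$. We write $\mathcal H_k(B)$ and $\mathcal H_\ell(B)$ for the balls of radius $B\ge1$. The learner runs episodes from $P_0$ and evaluates the kernels at unit cost. It cannot reset to a visited state, and it is not given a list of the states.

**Assumption 2.1 (Realizability).** *For each $h$ there are $Q_h^\circ\in\mathcal H_k(B)$ and $V_h^\circ\in\mathcal H_\ell(B)$ that are within $\varepsilon_B$ of $Q_h^*$ and $V_h^*$, uniformly on step $h$.*

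**Assumption 2.2 (Bounded transition densities).** *For each $h<H$ there is a probability measure $\nu_{h+1}$, unknown to the learner, such that $P_h(\cdot\mid z)\le C\nu_{h+1}$ for all $z$.*

Assumption 2.2 is also called pushforward coverability (Xie & Jiang, 2021; Mhammedi et al., 2024). It implies the following weaker condition (Xie et al., 2023).

**Definition 2.3 (Coverability).** *The MDP is $C$-coverable if there are probability measures $\nu_h$ with $d_h^\pi\le C\nu_h$ for all $\pi$ and $h$.*

**Remark 2.4.** The restricted Bellman-embedding (RBE) assumption of Anonymous (n.d.) says that $\mathbb E[\psi(s')\mid z]=\Theta_h\varphi(z)$ with $\|\Theta_h\|_{\rm HS}\le U$. Suppose RBE holds, the rewards are known, and $V^*_h\in\mathcal H_\ell(B)$. Then $Q_h^*$ has norm at most $\sqrt{2+2U^2B^2}$ for the kernel $(k+r\otimes r)/2$. So that setting is a special case of Assumption 2.1.

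## 3 A CALIBRATION BOUND FOR ALL $V\in\mathcal H_\ell(B)$ AND $Q\in\mathcal H_k(B)$

The *outcome* of a transition with reward $r$ and next state $s'$ is $y=(\psi(s'),r)$, where $\psi(s')=0$ at step $H$. It lies in the convex set

$$\mathcal Y=\{(u,c)\in\mathcal H_\ell\oplus\mathbb R:\ \|u\|\le1,\ 0\le c\le1\}.$$

For $m=(u,c)\in\mathcal Y$, put $\bar V=(V,1)$ and $m[V]=\langle m,\bar V\rangle=c+\langle u,V\rangle$. Thus $y[V]=r+V(s')$. For $m,m'\in\mathcal Y$ and $V\in\mathcal H_\ell(B)$,

$$\|m\|^2\le2,\qquad \|m-m'\|^2\le5,\qquad \|\bar V\|^2\le2B^2,\qquad |m[V]-m'[V]|\le3B. \tag{1}$$

**The forecaster.** Fix a number of rounds $n$. The forecaster's memory is a scalar $\beta$ and a Hilbert–Schmidt operator $G$, both initially zero.

Given $z$, it starts from $m^1=0$ and iterates for $i=1,\dots,5n$. A *selector* sees $m^i$ and supplies some $V^i\in\mathcal H_\ell(B)$. The forecaster then sets

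$$g^i=(m^i,\varphi(z)),\qquad S^i=\beta\,\bar V^i/B+Gg^i,\qquad m^{i+1}=\Pi_{\mathcal Y}\big(m^i-S^i/(5n)\big), \tag{2}$$

where $\Pi_{\mathcal Y}$ is the metric projection. Write $\operatorname{avg}_i$ for the average over $i\le5n$. Training on a pair $(z,y)$ means running (2) at $z$ and then updating

$$\beta\leftarrow\beta+\operatorname{avg}_i\big(m^i[V^i]-y[V^i]\big)/B,\qquad G\leftarrow G+\operatorname{avg}_i\,(m^i-y)\otimes g^i. \tag{3}$$

**Lemma 3.1 (Calibration).** *Train on any sequence $(z_t,y_t)_{t\le n}$ with $y_t\in\mathcal Y$, using any selectors. Then*

$$\sum_t\operatorname{avg}_i\big(m_t^i[V_t^i]-y_t[V_t^i]\big)\le7B\sqrt n. \tag{4}$$

*Moreover, for all $V\in\mathcal H_\ell(B)$ and $Q\in\mathcal H_k(B)$,*

$$\sum_t\operatorname{avg}_i\big(m_t^i[V]-y_t[V]\big)\big(m_t^i[V]-Q(z_t)\big)\le18B^2\sqrt n. \tag{5}$$

*Proof.* Let $\varrho^2=\beta^2+\|G\|_{\rm HS}^2$ before an update. By (1), $\|g^i\|^2\le3$ and $\|S^i\|^2\le5\varrho^2$. Since the projection is nonexpansive,

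$$\|m^{i+1}-y\|^2\le\|m^i-y\|^2-\tfrac{2}{5n}\langle S^i,m^i-y\rangle+\tfrac{5\varrho^2}{(5n)^2}.$$

Summing over $i$ gives $2\operatorname{avg}_i\langle S^i,m^i-y\rangle\le2+\varrho^2/n$.

The average on the left is exactly the inner product of $(\beta,G)$ with its increment in (3). That increment has squared norm at most $9+15$. Hence an update raises $\varrho^2$ to at most $(1+1/n)\varrho^2+26$. After $n$ updates, $\varrho^2\le26(e-1)n\le49n$.

The left side of (4) equals $B\beta$. The left side of (5) equals $\langle\bar V,G(\bar V,-Q)\rangle$, which is at most $\sqrt2B\cdot\sqrt3B\cdot7\sqrt n$. □

Inequality (4) controls the total overshoot along the selected functions, whatever their Bellman images look like. Inequality (5) makes the forecast accurate for any $V$ whose Bellman image does lie in $\mathcal H_k(B)$.

## 4 ALGORITHM: KOVI-CAP (KERNEL-OPTIMISTIC VALUE ITERATION WITH CAPPED BACKUPS)

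Given $\epsilon\in(0,1]$, let $n$ be the least positive integer with $\sqrt n\ge3\cdot10^6AB^3CH^5\epsilon^{-4}\log(n+1)$. Set

$$\alpha=\frac{\epsilon}{30HB},\qquad \eta=\frac{\epsilon^2}{150H^2C\log(n+1)},\qquad N=\Big\lceil\frac{16B^4}{\eta^2}\Big\rceil,\qquad \zeta=\frac{B}{n^{1/4}}. \tag{6}$$

Keep one forecaster for each step, and let $\pi_0$ play a fixed action. In round $t=1,\dots,n$, let $\rho_{h,t}=\frac1t\sum_{\tau<t}d_h^{\pi_\tau}$. A sample from $\rho_{h,t}$ costs one episode with a random earlier policy.

Put $\mathcal K_{H+1,t}=\{0\}$ and $\widetilde V_{H+1,t}=0$. For $h=H,\dots,1$, do the following.

1. **Capped selection.** Given $m$, the selector deterministically returns $V\in\mathcal K_{h+1,t}$ with
$$m[V]\ge\max\Big\{m[0],\ \sup_{V'\in\mathcal K_{h+1,t}}m[V']-\zeta\Big\}.$$

2. **Backup.** Run (2) at $z$ with this selector and the current step-$h$ memory. Define
$$\widetilde Q_{h,t}(z)=\operatorname{avg}_i m^i[V^i],\qquad \widetilde V_{h,t}(s)=\max_a\widetilde Q_{h,t}(s,a)\ge0.$$
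These functions are evaluated on demand and stay fixed from now on.

3. **Fresh anchors.** If $h\ge2$, draw new independent states $\bar s_1,\dots,\bar s_N\sim\rho_{h,t}$ and set
$$\mathcal K_{h,t}=\Big\{V\in\mathcal H_\ell(B):\ \frac1N\sum_{j}\big(V(\bar s_j)-\widetilde V_{h,t}(\bar s_j)\big)_+^2\le\eta\Big\}. \tag{7}$$
This set is convex and contains $0$.

**Interaction.** Let $\pi_t$ be greedy for $\widetilde Q_{\cdot,t}$. For each $h$, use one new episode to obtain a pair $z_{h,t}$ and its outcome.

- With probability $1-\alpha$, follow $\pi_t$.
- With probability $\alpha$, draw the state from $\rho_{h,t}$ and take a uniform action.

Train the step-$h$ forecaster on this pair, using the selector from item 1.

**Output.** Return $\hat\pi=\pi_t$ for a uniformly random $t\in\{1,\dots,n\}$.

## 5 REGRET ANALYSIS

**Theorem 5.1 (Polynomial time under bounded transition densities).** *Suppose Assumptions 2.1 and 2.2 hold with known $B,C\ge1$, and that $\varepsilon_B\le\zeta$. Here $\zeta=\tilde\Omega\big(\epsilon^2/\sqrt{ABCH^5}\big)$ is given by (6). Then KOVI-Cap satisfies*

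$$\mathbb E\,[J^*-J(\hat\pi)]\le\epsilon .$$

*It uses $\tilde O(A^2B^{10}C^4H^{15}\epsilon^{-12})$ episodes. Training, and evaluating $\hat\pi$ at a state, take $\mathrm{poly}(A,B,C,H,1/\epsilon)$ arithmetic operations and kernel evaluations.*

*In particular, if $\varepsilon_B=0$, taking $\epsilon=T^{-1/13}$ and then committing to $\hat\pi$ gives $\mathbb E R(T)\le\mathrm{poly}(A,B,C,H)\,\tilde O(T^{12/13})$.*

*Proof sketch; full details in Appendix B.* By (5), the forecasts are accurate for $V^\circ$ in most rounds. In those rounds $V_h^\circ$ satisfies (7) at every step, so the proxy is nearly optimistic. The error passed down from step $h+1$ is only a yes-or-no event, namely whether $V^\circ_{h+1}$ is feasible. Errors therefore add across steps and do not multiply.

The excess of the proxy over the return of $\pi_t$ has two parts. One is the overshoot controlled by (4). The other is the amount by which a selected function exceeds the next proxy, which Assumption 2.2 bounds in terms of the anchor constraint. □

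## 6 HARDNESS UNDER COVERABILITY

We use the assumption of Daniely & Vardi (2021) on the generator of Goldreich (2000). For candidate predicates, see Applebaum & Lovett (2016).

**Assumption 6.1 (Local pseudorandom generators).** *For every integer $s>1$ there are a constant $\kappa$ and a predicate $\Phi:\{\pm1\}^\kappa\to\{0,1\}$ with the following property. Let $x\in\{\pm1\}^p$ be uniform. Let $I_1,\dots,I_{p^s}$ be independent uniform $\kappa$-tuples of distinct elements of $[p]$. No randomized polynomial-time algorithm has advantage above $1/3$, for all large $p$, in distinguishing $(I_j,\Phi(x_{I_j}))_j$ from the same tuples labelled by independent fair bits.*

**Theorem 6.2 (Coverability does not give polynomial time).** *Suppose Assumption 6.1 holds, and fix an integer $a\ge1$. For all large $p$ there are MDPs $\mathcal M_x$, indexed by $x\in\{\pm1\}^p$, and explicit linear kernels of dimension $d=1+p(p+1)/2$ that do not depend on $x$, such that:*

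*(i) The rewards are known and deterministic. Assumption 2.1 holds with $\varepsilon_B=0$ and $B=\sqrt d$, and RBE holds with $U=\sqrt d$.*

*(ii) $A=O(\log\log d)$ and $H=O(\log^5d)$. Each $\mathcal M_x$ is $(\log d)^{O(1)}$-coverable. The implied constants depend on $a$.*

*(iii) $J^*\ge31/32$. Yet for every learner without resets that runs in total time $d^a$, there are infinitely many $p$, and for each an $x$, such that with probability at least $1/2$ it never receives a nonzero reward in $\mathcal M_x$.*

*The state space of $\mathcal M_x$ is an $x$-dependent subset of the kernels' domain. The theorem also holds with a fixed, known state space if the kernels may depend on the instance and are accessed through an oracle.*

Total time includes the time spent executing policies. Part (iii) therefore rules out both low regret and the output of a good, efficiently executable policy. Since $a$ is arbitrary, it excludes even running time $\mathrm{poly}(d)\exp\big((ACH)^{o(1)}\big)$, where $C$ is the coverability.

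*Proof sketch; full details in Appendix C.* Each stage shows a short random list of guesses about bits of $x$. The learner must keep flipping guesses, at a small cost per flip, until a pseudorandom hash of the list matches the hash of the true bits. A learner who knows $x$ needs few flips. An efficient learner needs many, and almost never survives all the stages.

The value is a low-degree polynomial in $x$, because the number of flips made plus the number of wrong guesses is conserved under optimal play. The difficulty is that wrong guesses must keep counting against the value, while a coverable MDP must forget almost all past actions. We keep a single randomly chosen guess with an increased weight. One extra decision per stage stops the degree from growing. □

## 7 DISCUSSION AND COMPARISONS

**Versus covering numbers and optimistic closure.** The proxies of KOVI-Cap need not lie in any RKHS, and their class is never covered. The only uniform convergence is over $\mathcal H_\ell(B)$, with labels fixed in advance. Only one Bellman image per step must be close to $\mathcal H_k(B)$.

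**Versus projection.** With observed anchors, the projection algorithm of Anonymous (n.d.) runs in polynomial time. Under Assumption 6.1, its stated regret bound cannot hold for that implementation or for any polynomial-time replacement, even on coverable MDPs.

**Versus earlier hardness.** The instances of Kane et al. (2022; 2023) have deterministic transitions and a fixed start. Their coverability is the largest number of reachable states at a step, and exhaustive search is polynomial in that number and the horizon. They therefore leave open algorithms polynomial in the coverability. Theorem 6.2 excludes these. The obstacle is computational: in the known-state-space version, polynomially many episodes suffice by Du et al. (2021).

**Versus resets.** Mhammedi et al. (2024) give an efficient algorithm under Assumption 2.2. It needs resets, together with either an action gap or realizability of every policy's value. Theorem 5.1 needs none of these, but assumes that $Q^*$ is realizable.

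**When does Assumption 2.2 hold?** On a state space of finite volume, it follows from the kernel MDP assumption of Vakili (2024), which bounds the transition density. It also holds with $C=2D$ when the transition laws at each step span a space of dimension $D$, even an unknown one. Indeed, a barycentric spanner writes each law as a combination of $D$ of them with coefficients in $[-2,2]$.

Some polynomial dependence on $C$ is necessary. A binary tree with $C$ leaves, one rewarding leaf and one-hot features has $B=1$ and needs $\Omega(C)$ episodes (cf. Du et al., 2021).

**Limitations.** The exponents in Theorem 5.1 are large, and we do not claim that they are optimal. We do not obtain $\sqrt T$ regret or an approximation term linear in $\varepsilon_B$. Theorem 6.2 is conditional, and its construction does not resist resets. We leave open whether resets give polynomial time under coverability.

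## REFERENCES

Anonymous. On kernel RL without optimistic closure. Manuscript under review, with author responses, n.d.

B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. *STOC*, 2016.

arXiv:2612.08768. Computationally efficient reinforcement learning under linear Bellman completeness. 2026.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.

S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. *ACML*, 2023.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. On oracle-efficient PAC RL with rich observations. *NeurIPS*, 2018.

D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 2004.

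S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: a structural framework for provable generalization in RL. *ICML*, 2021.

O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, 2000.

N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*, 2024.

N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.

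D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.

Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

D. Rohatgi and D. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

S. Vakili. Open problem: order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024.

L. van der Laan and N. Kallus. Bellman calibration for V-learning in offline reinforcement learning. arXiv:2512.23694, 2025.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

G. Weisz, C. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

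Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.

B. H. Zhang et al. Expected variational inequalities. *ICML*, 2025.

S. Zhao, M. Kim, R. Sahoo, T. Ma, and S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. *NeurIPS*, 2021.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A REMARKS ON OTHER WORKS

**The backup.** The state-RKHS ball and the anchors come from Anonymous (n.d.), whose author response also suggests maximizing over the whole ball. Constraining candidate value functions by optimistic next-step values goes back to Wen & Van Roy (2013) for deterministic systems. Related local constraints appear in Dann et al. (2018) and Mhammedi et al. (2024). Sampled constraints are analysed by de Farias & Van Roy (2004). Step 4 of Appendix B adapts the coverability potential of Xie et al. (2023).

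**The forecaster.** Lemma 3.1 is an instance of defensive forecasting (Vovk et al., 2005), and (4) is a form of decision calibration (Zhao et al., 2021). The inner loop is online gradient descent (Zinkevich, 2003), used to solve an expected variational inequality (Zhang et al., 2025). Van der Laan & Kallus (2025) calibrate scalar Bellman backups for offline value estimation.

**Stronger models.** Sharp rates are known when the transition densities lie in a Sobolev RKHS (Hu & Simchi-Levi, 2026). Efficient algorithms are known under linear Bellman completeness (Golowich & Moitra, 2024; arXiv:2612.08768). Both assumptions constrain the backups of a whole class of functions.

**Lower bounds.** The conserved quantity "flips plus Hamming distance" comes from Weisz et al. (2022) and Kane et al. (2022). We add the pseudorandom stopping rule and the forgetting step. Golowich et al. (2024) and Rohatgi & Foster (2025) prove cryptographic separations between RL and regression in block and low-rank MDPs, without assuming linear $Q^*$ and $V^*$.

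## B PROOF OF THEOREM 5.1

Put $V^\circ_{H+1}=0$, and write $\overline{\mathbb E}X_t=\frac1n\sum_{t\le n}\mathbb EX_t$. Let $\mu_h(z)\in\mathcal Y$ be the mean outcome at $z$, so that $\mu_h(z)[V]=r_h(z)+[P_hV](z)$. Let $m^i,V^i$ be the iterates at $z$ in step $h$ of round $t$. Define

$$o_{h,t}(z)=\operatorname{avg}_i\big(m^i[V^i]-\mu_h(z)[V^i]\big),\qquad e_{h,t}(z)=\operatorname{avg}_i\big(m^i[V^\circ_{h+1}]-Q_h^\circ(z)\big)^2 .$$

**Step 1: Consequences of calibration.** The iterates are fixed before the outcome is drawn. Taking expectations in (4) therefore gives $\overline{\mathbb E}\,o_{h,t}(z_{h,t})\le7B/\sqrt n$. The pair $z_{h,t}$ comes from $\pi_t$ except with probability $\alpha$, and $|o_{h,t}|\le3B$. Hence

$$\overline{\mathbb E}\ \mathbb E_{\pi_t}\,o_{h,t}(z_h)\le7B/\sqrt n+6\alpha B. \tag{8}$$

Next let $\delta(z)=\mu_h(z)[V_{h+1}^\circ]-Q_h^\circ(z)$. The Bellman equation and Assumption 2.1 give $|\delta|\le2\zeta$. Apply (5) to $(V^\circ_{h+1},Q_h^\circ)$, and use $(w-\delta)w\ge w^2/2-\delta^2/2$ with $w=m^i[V_{h+1}^\circ]-Q_h^\circ(z)$. This gives

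$$\overline{\mathbb E}\,e_{h,t}(z_{h,t})\le36B^2/\sqrt n+4\zeta^2=40\zeta^2 .$$

Define $Z_{h,t}(s)=2\sum_ae_{h,t}(s,a)+18\zeta^2$. With probability $\alpha$, the pair $z_{h,t}$ is a state from $\rho_{h,t}$ with a uniform action. Therefore

$$\overline{\mathbb E}\int Z_{h,t}\,d\rho_{h,t}\le\Delta:=100A\zeta^2/\alpha. \tag{9}$$

**Step 2: Optimism.** Suppose $V_{h+1}^\circ\in\mathcal K_{h+1,t}$. By the choice of selector and Jensen's inequality,

$$\widetilde Q_{h,t}(z)\ge\operatorname{avg}_i m^i[V^\circ_{h+1}]-\zeta\ge Q_h^*(z)-\sqrt{e_{h,t}(z)}-2\zeta .$$

Maximizing over actions, and using $|V_h^\circ-V_h^*|\le\zeta$, we obtain

$$(V_h^*-\widetilde V_{h,t})_+^2\le Z_{h,t},\qquad (V_h^\circ-\widetilde V_{h,t})_+^2\le Z_{h,t}. \tag{10}$$

Call round $t$ *bad* if, for some $h\ge2$, the average of $Z_{h,t}$ over the step-$h$ anchors exceeds $\eta$. These anchors are drawn after $Z_{h,t}$ is determined. By (9) and Markov's inequality, the expected fraction of bad rounds is at most $H\Delta/\eta$.

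In any other round, (7), (10) and backward induction give $V_h^\circ\in\mathcal K_{h,t}$ for all $h\ge2$. So (10) holds at $h=1$. Since $\rho_{1,t}=P_0$, $J^*\le H$ and $\widetilde V_{1,t}\ge0$,

$$\overline{\mathbb E}\Big[J^*-\int\widetilde V_{1,t}\,dP_0\Big]\le\sqrt\Delta+H^2\Delta/\eta. \tag{11}$$

**Step 3: Telescoping.** By definition, $\widetilde Q_{h,t}=o_{h,t}+r_h+\operatorname{avg}_i[P_hV^i]$. Since $\pi_t$ is greedy,

$$\int\widetilde V_{1,t}\,dP_0-J(\pi_t)=\sum_{h\le H}\mathbb E_{\pi_t}o_{h,t}(z_h)+\sum_{h<H}X_{h,t}, \tag{12}$$

where $X_{h,t}=\mathbb E_{\pi_t}\operatorname{avg}_i[P_h(V^i-\widetilde V_{h+1,t})](z_h)$. Each $V^i$ depends on $z_h$ and lies in $\mathcal K_{h+1,t}$.

**Step 4: Violations of the cap.** Fix $h<H$ and let

$$\Gamma_t=\sup_{V\in\mathcal K_{h+1,t}}\int(V-\widetilde V_{h+1,t})_+^2\,d\rho_{h+1,t}.$$

The function $\widetilde V_{h+1,t}\ge0$ is fixed before the anchors are drawn. For $c\ge0$, the map $v\mapsto(v-c)_+^2$ is $2B$-Lipschitz on $[-B,B]$. The ball $\mathcal H_\ell(B)$ has Rademacher complexity at most $B/\sqrt N$ (Bartlett & Mendelson, 2002). Symmetrization and contraction thus give

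$$\mathbb E\,\Gamma_t\le\eta+4B^2/\sqrt N\le2\eta .$$

Write $\nu=\nu_{h+1}$. Let $f_z\le C$ be the density of $P_h(\cdot\mid z)$, and let $q_t=\mathbb E_{\pi_t}f_{z_h}\le C$ be the density of $d_{h+1}^{\pi_t}$. Put $\Lambda_t=C+\sum_{\tau=0}^{t-1}q_\tau$.

For $V\in\mathcal K_{h+1,t}$, the function $g=(V-\widetilde V_{h+1,t})_+$ is at most $B$. Hence $\int g^2\Lambda_t\,d\nu\le CB^2+n\Gamma_t$. By Cauchy–Schwarz,

$$[P_hg](z)\le\Big(C\int\frac{f_z}{\Lambda_t}\,d\nu\Big)^{1/2}\big(CB^2+n\Gamma_t\big)^{1/2}.$$

The right side does not depend on $V$, so the bound applies to functions selected after seeing $z$. This is the point at which coverability alone would not suffice.

Averaging over $z$ and applying Jensen's inequality replaces $f_z$ by $q_t$. Since $q_t\le\Lambda_t$, we have pointwise

$$\sum_{t=1}^n\frac{q_t}{\Lambda_t}\le2\log\frac{\Lambda_{n+1}}{\Lambda_1}\le2\log(n+1).$$

Apply Cauchy–Schwarz over $t$ and then Jensen's inequality. Our choice of $n$ ensures $CB^2/n\le\eta$, so

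$$\overline{\mathbb E}X_{h,t}\le\sqrt{2C\log(n+1)\,(CB^2/n+2\eta)}\le\sqrt{6C\eta\log(n+1)}=\frac{\epsilon}{5H}. \tag{13}$$

**Step 5: Putting it together.** Combining (8) and (11)–(13),

$$\mathbb E[J^*-J(\hat\pi)]\le\sqrt\Delta+\frac{H^2\Delta}{\eta}+\frac{7HB}{\sqrt n}+6\alpha HB+\frac\epsilon5 .$$

The choice of $n$ gives $\Delta\le\epsilon^3/(1000\,CH^4\log(n+1))$. With (6), each of the five terms is at most $\epsilon/5$.

The algorithm uses at most $nH(N+1)$ episodes, which is the stated number. Each costs at most $H$ in regret, and each later episode costs at most $\epsilon$ in expectation. This proves the regret bound.

**Step 6: Running time.** Every forecast lies in the span of $(0,1)$ and the observed outcomes. The operator $G$ is a sum of at most $5n^2$ rank-one terms. The projection $\Pi_{\mathcal Y}$ rescales one component and clips the other. So (2) and (3) need only polynomially many operations and kernel evaluations.

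Given $m=(u,c)$, the selector maximizes $\langle u,V\rangle$ over (7). Projecting $V$ onto the span of $u$ and the anchor features preserves both feasibility and the objective. This span has dimension at most $N+1$. Within it, the feasible set is convex, has an explicit separation oracle, and lies between the balls of radii $\sqrt\eta$ and $B$ about $0$. The ellipsoid method therefore finds a feasible $\zeta$-optimal point in $\mathrm{poly}(N,\log(B/(\eta\zeta)))$ operations (Grötschel et al., 1988). The selector returns the better of that point and $0$.

Each set (7) is stored through its anchors and their numerical labels, so evaluating a proxy involves no recursion over steps. □

## C PROOF OF THEOREM 6.2

**Step 1: Parameters.** Take $\kappa$ and $\Phi$ from Assumption 6.1 with $s=2a+1$. Let $M=\lceil\log^2p\rceil$, and let $b$ be the least integer $b\ge2$ with $2^b\ge16\kappa bM$. Put

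$$K=\kappa b,\qquad L=8KM,\qquad \xi=\frac1{2L},\qquad \lambda=1-\frac{K\xi}{2},\qquad w_j=2K\xi\,(j-1).$$

For large $p$ we have $b=O(\log\log p)$ and $2L\le2^b\le4L$. Also $w_{M+1}=1/8$.

For $\sigma\in\{\pm1\}^K$, let $\mathrm{hash}(\sigma)\in\{0,1\}^b$ apply $\Phi$ to each of the $b$ consecutive blocks of length $\kappa$.

A *claim* is a pair $c=(i,v)\in[p]\times\{\pm1\}$, asserting that $x_i=v$. Its error is $\mathrm{err}_c(x)=(1-vx_i)/2$. There is also an empty claim, whose error is $0$.

**Step 2: The MDP $\mathcal M_x$.** The action set is $[K]$. There are $M$ stages, each with positions $0,\dots,L$, followed by two more steps. Thus $H=M(L+1)+2$. Every step has a dead state, which leads to the next dead state.

A live state records its stage and position, together with:

- a stored claim $c$;
- a concatenation $I\in[p]^K$ of $b$ tuples as in Assumption 6.1;
- signs $\sigma\in\{\pm1\}^K$, which define the *current claims* $(I_i,\sigma_i)$;
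- a flip count $\tau$, at most the position;
- a flag, which reads *pass* if $\mathrm{hash}(\sigma)=\mathrm{hash}(x_I)$ and *fail* otherwise.

Each stage starts with fresh independent tuples, uniform $\sigma$ and $\tau=0$. The stored claim is empty in stage 1.

At a position below $L$, the position advances. If the flag reads pass, nothing else changes. If it reads fail, action $i$ negates $\sigma_i$ and increases $\tau$ by one, and the flag is recomputed.

At position $L$ of stage $j$, put $q=1-\xi\tau\in[1/2,1]$.

- Under action 1 (*carry*), the process survives with probability $q$.
- Under any other action (*confess*), it survives with probability $q(1-w_j)$, and $c$ is replaced by the empty claim.

If the process does not survive, it moves to the dead state. If it survives, the next stored claim is:

- $c$, with probability $w_j/w_{j+1}$;
- each of the $K$ current claims, with probability $\xi/(qw_{j+1})$;
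- the empty claim otherwise.

These probabilities are valid because $w_j+K\xi/q\le w_{j+1}$.

A survivor of stage $M$ reaches a *final state*, which records only its stored claim $c$. From there it moves to the goal with probability $1-w_{M+1}\mathrm{err}_c(x)$, and otherwise it dies. The goal pays reward $1$ at step $H$. All other rewards are $0$.

**Step 3: Optimal values.** We attach to each state a function on the cube $\{\pm1\}^p$. For a live state $s$ in stage $j$, let $D=\sum_i\mathrm{err}_{(I_i,\sigma_i)}$ and

$$F_s=\lambda^{M-j}\,(1-w_j\,\mathrm{err}_c)\,(1-\xi\tau-\xi D).$$

Let $F_s=1-w_{M+1}\mathrm{err}_c$ at a final state, $F_s=1$ at the goal, and $F_s=0$ at dead states. All these functions have degree at most $2$ and take values in $[0,1]$.

For a pair $z$ before step $H-1$, put $F_z=\mathbb E[F_{s'}\mid z]$. This function does not depend on the secret. Indeed, the secret affects only the flag of $s'$, which $F_{s'}$ ignores. At steps $H-1$ and $H$, put $F_{(s,i)}=F_s$.

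We claim that every state of $\mathcal M_x$ satisfies

$$\max_iF_{(s,i)}(x)=F_s(x). \tag{14}$$

This is immediate at dead states, at the last two steps, and at passing states below position $L$.

At a failing state below position $L$, we have $\sigma\ne x_I$, so $D(x)\ge1$. Flipping a wrong sign preserves $\tau+D(x)$, and flipping a correct sign raises it by $2$. This gives (14).

At position $L$, averaging $1-\xi D$ over the fresh signs of a following stage gives $\lambda$. Hence, also when $j=M$,

$$F_{(s,\rm carry)}=\lambda^{M-j}\big(q-qw_j\,\mathrm{err}_c-\xi D\big),\qquad F_{(s,\rm confess)}=\lambda^{M-j}(1-w_j)(q-\xi D).$$

Subtracting each from $F_s$,

$$F_s-F_{(s,\rm carry)}=\lambda^{M-j}w_j\,\mathrm{err}_c\,\xi D,\qquad F_s-F_{(s,\rm confess)}=\lambda^{M-j}w_j(1-\mathrm{err}_c)(q-\xi D).$$

Both differences are nonnegative. One of them vanishes, because $\mathrm{err}_c(x)\in\{0,1\}$. This proves (14).

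Backward induction now gives $Q^*(z)=F_z(x)$ and $V^*(s)=F_s(x)$. In particular,

$$J^*=\lambda^M\ge1-MK\xi/2=31/32.$$

**Step 4: Kernels.** Let $\psi(s),\varphi(z)\in\mathbb R^d$ be the coefficient vectors of $F_s$ and $F_z$ in the multilinear monomials of degree at most $2$. They are defined for either value of the flag and are computable in polynomial time without $x$. By Parseval's identity, they have norm at most $1$.

Let $\theta_x$ list the values of these monomials at $x$, so that $\|\theta_x\|=\sqrt d$. By Step 3, $V^*=\langle\theta_x,\psi\rangle$ and $Q^*=\langle\theta_x,\varphi\rangle$.

Moreover, $\mathbb E[\psi(s')\mid z]=\Theta_h\varphi(z)$, where $\Theta_h$ is the identity for $h\le H-2$, $\Theta_{H-1}=\psi(\mathrm{goal})\,\theta_x^\top$ and $\Theta_H=0$. Each has Hilbert–Schmidt norm at most $\sqrt d$. This proves (i).

**Step 5: Coverability.** Fix a policy and an index $i\in[p]$. Let $u_j$ be the probability of entering stage $j$ alive with a stored claim about $x_i$. Here stage $M+1$ means the final state.

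We have $u_1=0$. Each entry of $I$ is uniform on $[p]$, and $\xi/q\le2\xi$. Hence

$$u_{j+1}\le\frac{w_j}{w_{j+1}}\,u_j+\frac{2K\xi}{w_{j+1}}\cdot\frac1p .$$

By induction, $u_j\le1/p$ for all $j$.

Within a stage, $c$ and $I$ are constant, and $I$ is drawn independently of the past. So a live state has probability at most $\Pr(I)/p$ if $c$ is nonempty, and at most $\Pr(I)$ if $c$ is empty. There are $2p$ nonempty claims, and the flag is determined by $(I,\sigma)$. Therefore, at every step,

$$\sum_s\sup_\pi d_h^\pi(s)\le1+3\cdot2^K(L+1)\le1+3(4L)^\kappa(L+1)=(\log p)^{O(\kappa)}.$$

Normalizing $s\mapsto\sup_\pi d_h^\pi(s)$ gives the measure $\nu_h$. The bounds on $A$ and $H$ follow from Step 1. This proves (ii).

**Step 6: The reduction.** Suppose a learner runs in time $d^a\le p^{2a}$ and that, for all large $p$ and all $x$, it receives a reward with probability above $1/2$.

Given the labelled tuples of Assumption 6.1, simulate this learner for $d^a$ time steps. Each stage of each episode takes $b$ unused tuples as $I$, and uses their labels in place of $\mathrm{hash}(x_I)$. At most $p^{2a}Mb\le p^s$ tuples are needed. Stop and answer "pseudorandom" as soon as a final state is reached. If none is reached, answer "random". The simulation takes polynomial time, and its rational probabilities can be sampled with exponentially small error.

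*Pseudorandom labels.* The simulation is that of $\mathcal M_x$ until it stops. Any reward is preceded by a final state. So the answer is "pseudorandom" with probability at least $1/2-o(1)$.

*Random labels.* Condition on the history before a stage, on the learner's coins, and on the stage's initial $(I,\sigma)$. The $b$ labels are still uniform. Consider the sign vectors that would appear at positions $0,\dots,L-1$ if every flag read fail. They are now fixed. A pass at one of these positions requires the labels to equal one of their $L$ hashes, which has probability at most $L2^{-b}\le1/2$.

If there is no such pass, then $\tau=L$ and $q=1/2$. Each stage is thus survived with conditional probability at most $3/4$. A final state is reached during the whole run with probability at most $p^{2a}(3/4)^M=o(1)$.

The distinguisher has advantage at least $1/2-o(1)$, which contradicts Assumption 6.1. This proves (iii).

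**Step 7: A known state space.** Replace the live states of the stages by all pairs $(s,\omega)$, where $s$ may carry either flag and $\omega\in\{0,1\}^p$. Give each live state $s$ of $\mathcal M_x$ an independent uniform tag $\omega(s)$, and call $(s,\omega(s))$ *genuine*.

The process moves among genuine pairs as before, with the same features. Every other pair has zero features and zero reward, and leads to the dead state. Properties (i) and (ii) then hold on this fixed state space.

The distinguisher draws a tag when it first displays a state. It answers $0$ to any kernel query that involves a pair not yet displayed. In this simulation, undisplayed tags are independent of the learner's view. So the probability that some answer is wrong is at most $2d^a2^{-p}$. Step 6 therefore applies, and averaging gives a fixed choice of $x$ and of the tags for which (iii) holds. □
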